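# A SHORT PROOF OF THE MULTIDIRECTIONAL MEAN VALUE INEQUALITY IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Clarke–Ledyaev inequality, which compares a lower semicontinuous function on Hilbert space at a point and near a closed bounded convex set. The hypotheses and conclusions are the original ones, including the bound on the function at the intermediate point. The proof consists of one minimization, and uses no sum rule and no sequence of penalized problems. Its one tool, Stegall's variational principle, is also proved, in a few lines.

**Résumé.** Nous donnons une preuve courte et autonome de l'inégalité de Clarke–Ledyaev dans un espace de Hilbert, sous ses hypothèses d'origine. Toutes les conclusions découlent d'un seul problème de minimisation.

## 1. INTRODUCTION

A mean value inequality turns growth of a function between two places into a lower bound for its slope somewhere between them. Clarke and Ledyaev [4] found that one slope can serve for a whole convex set of directions. If $f$ is smooth on $\mathbb R^n$ and $Y$ is nonempty, compact and convex, then some point $z$ of the convex hull of $\{x\}\cup Y$ satisfies

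$$\langle f'(z),y-x\rangle\ \ge\ \min_Y f-f(x)\qquad\forall y\in Y.$$

Their main theorem, Theorem 2.1 below, is the version of this fact for lower semicontinuous functions on Hilbert space. The purpose of this article is to prove it simply.

The original proof introduces a family of quadratic penalties and their marginal functions, establishes three lemmas, and applies the Borwein–Preiss principle along a sequence in each of two cases. A textbook treatment, also by penalization, is in [5, Chapter 3]. Later proofs, designed for more general spaces, go through subdifferential calculus. Zhu [11] (see also [3]) obtains a special case from a nonlocal fuzzy sum rule, and reaches the general case by adding a real variable. Aussel, Corvellec and Lassonde [1] pass from a constrained variational principle to a Fermat rule, then to a Rolle inequality, and then to the theorem. Hamamdjiev and Ivanov [7] combine a sup-convolution with Ekeland's principle and a fuzzy sum rule.

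The latest simplification known to us is that of Hamamdjiev, Ivanov and Zlateva [8]. They derive an inequality for directional derivatives from the Bishop–Phelps lemma, and convert it to subgradients by applying a fuzzy sum rule to a sequence of penalized functions. In [7] and [8] the sum rule is an axiom. For proximal subgradients it is a further theorem, whose usual proof needs its own penalization and a smooth variational principle.

The proof given here has none of these intermediate results: we minimize one function and read all the conclusions off the minimizer. The ingredients have been used before. The linear term in $t$ and the doubling of the space variable come from [4]. The passage to $H\times\mathbb R$ is in [11] and [1], and the stability of a convex cone under translation by its own elements is exploited in [8]. Confining a minimizer by a barrier is a familiar device, as in [6]. Our contribution is to combine them so that the penalty limit, the sum rule and the separate cases all become unnecessary.

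Section 2 states and proves the theorem. Section 3 proves the variational principle that is used, so that the argument rests only on completeness and elementary calculus. Section 4, which is not needed for the main result, obtains two refinements by the same means.

Our notation follows [4]. The space $H$ is a real Hilbert space with closed unit ball $B$, and $[x,Y]:=\{x+t(y-x): 0\le t\le1,\ y\in Y\}$. When $f(z)$ is finite, we call $\zeta$ a *proximal subgradient* of $f$ at $z$, and write $\zeta\in\partial^\pi f(z)$, if there is $\sigma\ge0$ with

$$f(v)-f(z)\ge\langle\zeta,v-z\rangle-\sigma\|v-z\|^2\quad\text{for all } v \text{ near } z.$$

If $\psi$ is of class $C^2$ near such a point $z$, Taylor's formula for $\psi$ gives at once

$$f+\psi\ \text{ has a local minimum at } z\quad\Longrightarrow\quad-\psi'(z)\in\partial^\pi f(z).\tag{1.1}$$

We need no other property of proximal subgradients.

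## 2. THE MAIN RESULT

From now on $f:H\to(-\infty,\infty]$ is lower semicontinuous, $f(x)$ is finite, and $Y\subset H$ is a nonempty closed bounded convex set. Put

$$\hat r(Y,x):=\lim_{\delta\downarrow0}\ \inf_{Y+\delta B}f-f(x).$$

**Theorem 2.1** (Clarke–Ledyaev [4]). *Suppose that $f$ is bounded below on $[x,Y]+\delta B$ for some $\delta>0$, and let $r<\hat r(Y,x)$ and $\epsilon>0$. Then there are $z\in[x,Y]+\epsilon B$ and $\zeta\in\partial^\pi f(z)$ with*

$$r<\langle\zeta,y-x\rangle\qquad\forall y\in Y,\tag{2.1}$$

$$f(z)<\inf_{[x,Y]}f+|r|+\epsilon.\tag{2.2}$$

Here is the idea, with $x=0$. Suppose that $f$ is smooth and that $f(u)-rt$ attains its minimum over the truncated cone $\{(u,t):0\le t\le1,\ u\in tY\}$ at $(z,\tau)$. The value at the vertex is smaller than every value on the top face, so $\tau<1$. From any point below the top face, the vertex included, one can move in every direction $(y,1)$ with $y\in Y$. Hence $\langle f'(z),y\rangle\ge r$ for all $y\in Y$. In the proof, a barrier takes care of nonsmoothness, and the following principle supplies the minimizer.

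**Theorem** (Stegall [10]). *Let $M$ be a closed bounded subset of a Hilbert space, and let $F:M\to(-\infty,\infty]$ be lower semicontinuous, bounded below, and finite somewhere. For every $\delta>0$ there is a continuous linear functional $\ell$, with $|\ell|<\delta$ on $M$, such that $F+\ell$ attains its minimum over $M$.*

*Proof of Theorem 2.1.* We may take $x=0$ and $f(0)=0$. Since $r<\hat r(Y,0)$, we may decrease $\delta$ so that

$$3\delta<\epsilon\qquad\text{and}\qquad f\ge r+3\delta\ \text{ on } Y+\delta B.\tag{2.3}$$

Put $s:=r+\delta$ and $C:=\{(ty,t):y\in Y,\ 0\le t\le1\}$. The set $C$ is closed and bounded because $Y$ is. Convexity gives $\tau Y+\lambda Y=(\tau+\lambda)Y$ for $\tau,\lambda\ge0$, so that

$$(w,\tau)\in C,\ \ y\in Y,\ \ 0\le\lambda\le1-\tau\quad\Longrightarrow\quad(w+\lambda y,\tau+\lambda)\in C.\tag{2.4}$$

Let $\beta(e):=\|e\|^2/(\delta^2-\|e\|^2)$ if $\|e\|<\delta$, and $\beta(e):=+\infty$ otherwise. This barrier is nonnegative and lower semicontinuous, vanishes at $0$, and is smooth where it is finite. Stegall's principle applies to

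$$F(v,u,t):=f(v)+\beta(v-u)-st\quad\text{on}\quad M:=\{(v,u,t):(u,t)\in C,\ \|v-u\|\le\delta\}.$$

It gives a linear functional $\ell$, with $|\ell|<\delta$ on $M$, and a minimizer $(z,w,\tau)$ of $F+\ell$ over $M$. The minimum is finite, so $f(z)<\infty$ and $\|z-w\|<\delta$. In particular $z\in[0,Y]+\epsilon B$. We test minimality in three ways.

(a) *Compare with the points $(u,u,t)$.* This gives

$$f(z)<f(u)+s(\tau-t)+2\delta\qquad\forall(u,t)\in C.\tag{2.5}$$

Hence $f(z)\le\inf_{[0,Y]}f+|r|+3\delta$, which proves (2.2). Moreover $\tau<1$. Otherwise $z\in Y+\delta B$, while (2.5) at $(u,t)=(0,0)$ gives $f(z)<r+3\delta$, contrary to (2.3).

(b) *Vary $v$.* Define $p\in H$ by $\langle p,v\rangle=\ell(v,0,0)$. Since $\|z-w\|<\delta$, the function $f(v)+\beta(v-w)+\langle p,v\rangle$ has a local minimum at $v=z$. By (1.1),

$$\zeta:=-\beta'(z-w)-p\ \in\ \partial^\pi f(z).$$

(c) *Vary $(u,t)$.* Let $y\in Y$. Since $\tau<1$ and $\|z-w\|<\delta$, (2.4) shows that $(z,w+\lambda y,\tau+\lambda)\in M$ for all small $\lambda\ge0$. The right derivative of $F+\ell$ along this segment at $\lambda=0$ is therefore nonnegative:

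$$0\le-\langle\beta'(z-w),y\rangle-s+\ell(0,y,1)=\langle\zeta,y\rangle-s+\ell(y,y,1).$$

As $(y,y,1)\in M$, we get $\langle\zeta,y\rangle>s-\delta=r$, which is (2.1). $\square$

*Remark 2.1.* Two choices account for the saving over [4]. The first is the barrier. A quadratic penalty keeps $v$ close to $u$ only for large values of its parameter, and Lemmas 1 and 2 of [4] provide the estimates this requires. With a barrier, closeness follows from the finiteness of the minimum.

The second is to perturb in the variables $(u,t)=(ty,t)$ instead of $(y,t)$. In the variables $(y,t)$, the motion (2.4) has speed of order $1/t$, so a small perturbation need not have a small effect. The proof in [4] fixes $t$ first by means of a marginal function, lets the perturbation tend to zero, and treats $t=0$ separately. In the variables $(u,t)$ the velocity is $(y,1)$ wherever the minimizer lies, and the whole error is the single term $\ell(y,y,1)$.

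## 3. STEGALL'S PRINCIPLE IN HILBERT SPACE

Stegall's principle is standard, and it takes the place here of the Borwein–Preiss principle quoted in [4]. We prove it to show that no difficulty has been moved into it. The argument is the iteration of Borwein and Preiss [2], started so that the quadratic terms cancel.

*Proof of Stegall's principle.* Let $R$ bound the norm on $M$, and choose $\alpha>0$ with $2\alpha R^2<\delta$. Starting from $F_1:=F/\alpha-\|\cdot\|^2$, choose $a_n\in M$ and define $F_{n+1}$ recursively by

$$F_n(a_n)\le\inf_MF_n+8^{-n},\qquad F_{n+1}:=F_n+2^{-n}\|\cdot-a_n\|^2.$$

All these infima are finite. Since $F_{n+1}(a_n)=F_n(a_n)$,

$$\inf_MF_n+2^{-n}\|a_{n+1}-a_n\|^2\le F_{n+1}(a_{n+1})\le F_{n+1}(a_n)+8^{-n}\le\inf_MF_n+2\cdot8^{-n}.$$

Thus $\|a_{n+1}-a_n\|^2\le2\cdot4^{-n}$, and $a_n$ converges to some $a\in M$. Because $\sum_{n\ge1}2^{-n}=1$, the functions $F_n$ increase pointwise to

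$$G=F/\alpha-2\langle c,\cdot\rangle+\text{constant},\qquad c:=\sum_{n\ge1}2^{-n}a_n.$$

For $m\le n$ we have $F_m(a_n)\le F_n(a_n)\le\inf_MG+8^{-n}$. Let $n\to\infty$, using the lower semicontinuity of $F_m$, and then let $m\to\infty$. We obtain $G(a)\le\inf_MG$. So $a$ minimizes $F+\ell$ for $\ell:=-2\alpha\langle c,\cdot\rangle$, and $|\ell|\le2\alpha R^2<\delta$ on $M$. $\square$

## 4. TWO REFINEMENTS

For Fréchet differentiable $f$, Theorem 4.1 of [4] places $z$ in $[x,Y]$ itself, by a second argument with two cases of its own. We obtain it by deleting the barrier from the proof above. Gâteaux differentiability is enough (compare [8, Theorem 1.1]).

**Theorem 4.1.** *Suppose that $f$ is bounded below on $[x,Y]$ and Gâteaux differentiable at each point of $[x,Y]$. If $r<\inf_Yf-f(x)$ and $\epsilon>0$, then (2.1) and (2.2) hold for some $z\in[x,Y]$, with $\zeta=f'(z)$.*

*Proof.* Take $x=0$ and $f(0)=0$. Choose $\delta>0$ with $3\delta<\epsilon$ and $f\ge r+3\delta$ on $Y$, and define $s$ and $C$ as before. Stegall's principle gives $\ell$, with $|\ell|<\delta$ on $C$, and a minimizer $(z,\tau)$ of $f(u)-st+\ell(u,t)$ over $C$. Then (2.5) holds, and it yields (2.2) and $\tau<1$ as in (a). Differentiating along the segment (2.4), with $w=z$, gives $\langle f'(z),y\rangle\ge s-\ell(y,1)>r$ for every $y\in Y$. $\square$

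Multidirectional inequalities that assume no lower bound on $f$ are proved in [9] and [8]. One such statement follows from Theorem 2.1 by exponentiation.

**Corollary 4.1.** *Let $r<\hat r(Y,x)$ and $\epsilon>0$, and let $\mu$ be a real number greater than $\inf_{[x,Y]}f$, which may be $-\infty$. With no lower bound assumed on $f$, there are $z\in[x,Y]+\epsilon B$ and $\zeta\in\partial^\pi f(z)$ satisfying (2.1) and $f(z)<\mu+|r|$.*

*Proof.* Take $x=0$, and fix $(u_0,t_0)\in C$ with $f(u_0)<\mu$. The function $g(v,t):=\exp(f(v)-rt)$ is positive and lower semicontinuous on $H\times\mathbb R$. Its infimum over the $\delta$-neighborhood of $Y\times\{1\}$ exceeds $g(0,0)$ for small $\delta$. So Theorem 2.1 applies to $g$, the point $(0,0)$ and the set $Y\times\{1\}$, with $0$ in place of $r$ and any $\eta\in(0,\epsilon)$ in place of $\epsilon$. We obtain $(z,\tau)$ within distance $\eta$ of $C$, and $(\xi,\theta)\in\partial^\pi g(z,\tau)$, such that

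$$\langle\xi,y\rangle+\theta>0\quad\forall y\in Y,\qquad\gamma:=g(z,\tau)<g(u_0,t_0)+\eta.$$

Taking logarithms in the proximal inequality gives, near $(z,\tau)$,

$$f(v)-rt\ge\log\bigl(\gamma+\langle\xi,v-z\rangle+\theta(t-\tau)-\sigma\|v-z\|^2-\sigma(t-\tau)^2\bigr),$$

with equality at $(z,\tau)$. Varying $t$ shows that $\theta/\gamma=-r$. Varying $v$ shows, by (1.1), that $\zeta:=\xi/\gamma\in\partial^\pi f(z)$. Hence (2.1) holds. Finally,

$$f(z)=r\tau+\log\gamma<f(u_0)+|r|(1+\eta)+\eta/g(u_0,t_0),$$

and the right side is less than $\mu+|r|$ when $\eta$ is small. $\square$
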